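# The Price of the Diagonal: An Exponential Matrix–Vector Lower Bound for Near-Optimal Low-Rank + Diagonal Approximation in the Operator Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$k$ approximation of an $n\times n$ matrix, with operator-norm error within a factor $1+\varepsilon$ of the best, costs $O(k\log n/\sqrt\varepsilon)$ matrix–vector products. We show that adding a diagonal term to the model makes the cost exponential. For $\varepsilon$ below a small absolute constant and $1\le k\le n/4$, every randomized adaptive algorithm with this guarantee for diagonal plus rank-$k$ approximation needs $\Omega(\min\{n,2^{ck/\sqrt\varepsilon}\})$ products in the worst case. The hard matrices are positive definite, with condition number at most 3 and a known constant diagonal. Reading the whole matrix is therefore optimal, up to a constant factor, already for $k=\Theta(\log n)$ at constant accuracy and for $k=1$ at accuracy $\Theta(1/\log^2 n)$. The bound also covers additive error $\varepsilon\|A\|$. For that error, with both components positive semidefinite, we show that $2^{\mathrm{poly}(k/\varepsilon)}\log^2 n$ products suffice.

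## 1. Introduction

We study how many matrix–vector products are needed to fit a low-rank plus diagonal (LRPD) model $D+UU^\top$ to a symmetric matrix $A$. Yeon and Anitescu [1] motivate the diagonal term by the operator-norm error that it saves. Their Stochastic Alt method alternates a Nyström sketch [2] with a diagonal update, for which they propose Diag++ [3]. On matrices with LRPD structure it reaches high accuracy with far fewer than $n$ products per iteration. Their bound for one iterate carries an additive trace-norm term inherited from [2]. It is natural to ask whether a better algorithm could drop that term and compete with the best LRPD fit, still using few products.

Each half of the problem is well understood. Block Krylov iteration finds a near-optimal rank-$k$ approximation in the operator norm with $O(k\log n/\sqrt\varepsilon)$ products [4], and lower bounds match this up to logarithms [5, 6, 7]. A near-optimal diagonal approximation in the Frobenius norm takes $\Theta(1/\varepsilon)$ products [8]. General matrix families are treated in that norm in [9], and a joint sketching method for LRPD matrices is given in [10]. Tunçel, Vavasis and Xu [11] prove that minimum-rank LRPD decomposition is NP-hard, but this does not constrain the number of products. We know of no earlier lower bound on products for LRPD approximation that is superpolynomial in $k$, $1/\varepsilon$ and $\log n$.

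We prove a lower bound of order $\min\{n,2^{ck/\sqrt\varepsilon}\}$ in the operator norm, for small $\varepsilon$ and $1\le k\le n/4$. The quantity $k/\sqrt\varepsilon$ that governs low-rank approximation thus moves into the exponent. The bound is unconditional and allows unlimited computation. It holds even if the diagonal of $A$ is given for free and the algorithm only has to return $D$. The constants are very small and are not optimized. The hard matrices are far from LRPD, so the result does not conflict with the experiments of [1], and it says nothing about the Frobenius norm.

In the construction, the rank constraint forces a good diagonal to select one of exponentially many codewords. Each codeword exposes a different subspace of one random matrix. All but one of these subspaces contain a hidden spike that spoils the fit, and a small number of products cannot examine most of them.

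Several ideas are borrowed. The Gaussian conditioning and the truncation to a good event follow Simchowitz, El Alaoui and Recht [5]. The subspaces are built with the sign argument of Krahmer and Ward [12]. Making diagonal unknowns act as off-diagonal ones appears in [11]. We enforce Gallager's codes [13] by inequalities of the kind used in linear-programming decoding [14].

Section 2 encodes matrix inequalities in an LRPD problem. Section 3 proves the lower bound, and Section 4 draws consequences. Section 5 gives upper bounds for additive error. The appendices contain the routine random-matrix estimates and a subroutine.

## 2. Low-rank plus diagonal (LRPD) approximation in the operator norm

We write $\|\cdot\|$ for the operator and Euclidean norms, $\|\cdot\|_*$ for the trace norm, and $\sigma_i$ for the $i$th largest singular value. The letters $c,C$, with or without numerical subscripts, denote positive absolute constants. The benchmark is
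$$\mathrm{opt}_k(A)=\min\{\|A-D-UU^\top\|:\ D\succeq0\text{ diagonal},\ U\in\mathbb R^{n\times k}\}.$$
For fixed $D$, no correction of rank $k$ gives error below $\sigma_{k+1}(A-D)$. The first proposition shows that controlling this singular value amounts to solving a system of matrix inequalities with $k$ violations allowed.

**Proposition 2.1 (Five matrix inequalities in one LRPD problem).** *Let $H_1,\dots,H_5\in\mathbb R^{d\times d}$ be symmetric with $\|H_i\|\le K/4$. Let $f_1,\dots,f_8$ be an orthonormal basis of $\mathbb R^8$ with entries $\pm1/\sqrt8$. Put*
$$A_i=I+\frac{H_i}K\ \ (i=1,2),\qquad A_i=-I+\frac{H_i}K\ \ (i=3,4,5),\qquad A_6=A_7=A_8=-\frac13\sum_{i=1}^5A_i,$$
*and $A_0=\sum_{i=1}^8A_i\otimes f_if_i^\top$. Then $A_0$ has zero diagonal, $\|A_0\|\le2$, and the following hold.*

1. *Suppose that $X$ is diagonal with $\|X\|\le K/4$, that $L\succeq0$ has rank at most $k$, and that*
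$$H_1-L\preceq X,\qquad H_2\preceq X,\qquad X\preceq H_3,\ H_4,\ H_5. \tag{2.1}$$
*Then $\|A_0-(X/K)\otimes I-UU^\top\|\le1$ for some $U$ with $k$ columns.*

2. *Suppose that $D$ is diagonal and $\sigma_{k+1}(A_0-D)\le1+\gamma/K$, where $\gamma>0$. Let $X/K$ be the diagonal matrix obtained by averaging $D$ over each group of eight coordinates. Let $\nu(Y)$ count the eigenvalues of $Y$ above $\gamma$. Then for every $\mathcal I\subseteq[d]$ and every $i\in\{3,4,5\}$,*
$$\nu\big((H_1-X)_{\mathcal I}\big)+\nu\big((H_2-X)_{\mathcal I^c}\big)+\nu(X-H_i)\le k, \tag{2.2}$$
*where a set subscript denotes a principal submatrix.*

*Proof.* The diagonal vanishes because $\sum_{i=1}^8A_i=0$, and $\|A_0\|=\max_{i\ge1}\|A_i\|\le2$.

For part 1, $A_0-(X/K)\otimes I$ is orthogonally similar to the direct sum of the blocks $A_i-X/K$. Blocks 2 to 5 have norm at most 1 by (2.1). Blocks 6 to 8 have norm at most $\frac13(1+\frac54)+\frac14=1$. Block 1 is positive definite and has at most $k$ eigenvalues above 1. Let $UU^\top$ remove their excess.

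For part 2, note that $(I\otimes f_i)^\top D(I\otimes f_i)=X/K$ for every $i$. The compression of $A_0-D$ to $(\mathbb R^{\mathcal I}\otimes f_1)\oplus(\mathbb R^{\mathcal I^c}\otimes f_2)$ is
$$I+\tfrac1K\big[(H_1-X)_{\mathcal I}\oplus(H_2-X)_{\mathcal I^c}\big].$$
The cross terms of $A_0$ vanish because $f_1\perp f_2$, and those of $D$ vanish because the supports are disjoint. The compression to $\mathbb R^d\otimes f_i$ is $-I-(X-H_i)/K$. By interlacing, the left side of (2.2) is at most the number of eigenvalues of $A_0-D$ with modulus above $1+\gamma/K$. ∎

**Remark 2.2.** A $2\times2$ example shows how rank creates choices. The matrix $X=\mathrm{diag}(x_+,x_-)$ satisfies $I-L\preceq X$ for some $L\succeq0$ of rank at most one exactly when $\max(x_+,x_-)\ge1$. If also $x_++x_-\le0$, the feasible set has two components, which contain $(1,-1)$ and $(-1,1)$. One unit of rank thus selects one bit. In Section 3 it will select on the order of $1/\sqrt\varepsilon$ bits.

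Two lemmas let us write the constraints that we need in the form (2.1).

**Lemma 2.3 (Restriction to a subspace).** *If $Y$ is symmetric, $\|Y\|\le\beta$, $P$ is an orthogonal projector and $\gamma>0$, then*
$$Y\preceq PYP+\gamma P+(\beta+\beta^2/\gamma)(I-P).$$

*Proof.* Split $v$ into $v_1=Pv$ and $v_2=v-v_1$, and use $2\beta\|v_1\|\|v_2\|\le\gamma\|v_1\|^2+(\beta^2/\gamma)\|v_2\|^2$. ∎

We use the following standard facts. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/(2\ell^2))$. For a convex $\ell$-Lipschitz function of independent signs, the bound is $\exp(-t^2/(8\ell^2))$ [15, Theorems 5.6 and 6.10]. The unit ball and sphere of a $J$-dimensional normed space have $\omega$-nets of size at most $(1+2/\omega)^J$. The maximum of $\|Ya\|$ over an $\omega$-net of the Euclidean sphere is at least $(1-\omega)\|Y\|$.

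**Lemma 2.4 (Many linear inequalities in one matrix inequality).** *For each $\eta\in(0,1]$ there is $C_\eta$ with the following property. Let $\pi_1,\dots,\pi_J\in\mathbb R^d$ be probability vectors with entries at most $1/(C_\eta J)$, and let $t_1,\dots,t_J\in[-1,1]$. Let $\mathcal X\subset[-1,1]^d$ be a nonempty set of at most $2^J$ vectors, each satisfying $\langle\pi_i,x\rangle\le t_i-\eta$ for all $i$. Then there is a symmetric $H$ with $\|H\|\le1+8/\eta$ such that:*

1. *$\mathrm{diag}(x)\preceq H$ for all $x\in\mathcal X$;*
2. *for every $x\in\mathbb R^d$, if $\mathrm{diag}(x)\preceq H+\gamma I$ then $\langle\pi_i,x\rangle\le t_i+\gamma$ for all $i$.*

*Proof.* Let $\lambda=1+8/\eta$. Let $y_i$ be the entrywise square root of $\pi_i$, with independent random signs, and put
$$H=\lambda I-\sum_i(\lambda-t_i)y_iy_i^\top .$$
Then $y_i^\top Hy_i\le t_i$ and $y_i^\top\mathrm{diag}(x)y_i=\langle\pi_i,x\rangle$, which proves part 2.

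Fix $x\in\mathcal X$. We have $\mathrm{diag}(x)\preceq H$ exactly when the matrix $Y$ with columns $\sqrt{\lambda-t_i}\,(\lambda I-\mathrm{diag}(x))^{-1/2}y_i$ has norm at most 1. The identity
$$\frac{\lambda-t}{\lambda-x}=1+\frac{x-t}{\lambda-t}+\frac{(x-t)^2}{(\lambda-t)(\lambda-x)}$$
shows that each column has squared norm at most $1-\eta/(2\lambda+2)$. Hence $\mathbb E\|Ya\|\le1-2\omega$ for every unit vector $a$, where $\omega=\eta/(8\lambda+8)$.

As a function of the signs, $\|Ya\|$ is convex, with Lipschitz constant at most $\max_{v,i}|Y_{vi}|\le\sqrt{2/(C_\eta J)}$. It therefore exceeds $1-\omega$ with probability at most $\exp(-\omega^2C_\eta J/16)$. For large $C_\eta$, a union bound over $\mathcal X$ and an $\omega$-net gives signs for which part 1 holds. For these signs, $-I\preceq H\preceq\lambda I$. ∎

## 3. Randomized LRPD approximation

An algorithm may choose each query $q$ using private randomness and all earlier replies, and it receives $Aq$ exactly. Its cost is its worst-case number of queries. Let
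$$\mathcal A_n=\{A\in\mathbb R^{n\times n}\text{ symmetric}:\ \tfrac13I\preceq A\preceq I,\ A_{ii}=\tfrac23\text{ for all }i\}.$$

**Theorem 3.1 (Exponential lower bound).** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $1\le k\le n/4$. Suppose that for every $A\in\mathcal A_n$ an algorithm returns, with probability at least $1/6$, a diagonal matrix $D$ with*
$$\sigma_{k+1}(A-D)\le\mathrm{opt}_k(A)+\varepsilon .$$
*Then it uses at least $\lfloor c\min\{n,\,2^{ck/\sqrt\varepsilon}\}\rfloor$ products.*

Since $\mathrm{opt}_k(A)\le1$, the theorem covers relative error $1+\varepsilon$. Neither component of the algorithm's approximation has to be positive semidefinite.

The proof reduces from a search problem, which we describe first. Fix
$$\rho=10^{-14},\qquad\alpha=27\sqrt\rho,\qquad\theta=10^{-5}.$$
In the next three statements, $m$ exceeds a large absolute constant, $p=\rho m$ is an integer, and $100\le N\le p/1000$. The two lemmas are proved in Appendix A.

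**Lemma 3.2 (Subspaces that cannot be examined together).** *There are $V\in\mathbb R^{m\times p}$ with orthonormal columns and diagonal sign matrices $S_1,\dots,S_N$ such that the matrices $V_j=S_jV$ satisfy:*

1. *$\|V_i^\top V_j\|_F^2\le\alpha^2p$ for $i\ne j$;*
2. *for every $Z$ with at most $c_1N$ orthonormal columns, $\|V_j^\top Z\|\le\alpha$ for all but at most $N/100$ indices $j$.*

Fix such matrices. Let $W$ be an $m\times m$ GOE matrix, with density proportional to $\exp(-m\|W\|_F^2/4)$. Independently, let $\zeta_1,\dots,\zeta_N$ be independent $\mathcal N(0,I_p/p)$ vectors conditioned on $\|\zeta_i\|\le2$, and put $u_i=V_i\zeta_i$. Under the law $\mathbb P_j$, spike $j$ is missing:
$$B=W+\theta\sum_{i\ne j}u_iu_i^\top .$$

**Lemma 3.3 (Typical instances).** *With $\mathbb P_j$-probability at least $0.99$, the matrix $B$ and the unit vectors $v_i=u_i/\|u_i\|$ satisfy*
$$\|B\|\le4,\qquad V_j^\top BV_j\preceq\tfrac\theta8I,\qquad v_i^\top Bv_i\ge\tfrac\theta2\ \text{ and }\ \|v_i\|_4^4\le\tfrac{20}p\quad\text{for all }i\ne j. \tag{3.1}$$

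**Theorem 3.4 (Finding the missing spike).** *Let $j$ be uniform in $[N]$ and let $B\sim\mathbb P_j$. An algorithm that makes $T\le c_2N$ products with $B$ outputs $j$ with probability at most $1/10$.*

*Proof.* We may assume that the algorithm is deterministic and that its queries $q_1,\dots,q_T$ are orthonormal. Let $\Pi_t$ project onto the span of the first $t$ queries. Let $\mathbb P$ be the law under which all $N$ spikes are present.

*Regular steps.* Fix $j$ and put $B_j=B-\theta\sum_{i\ne j}u_iu_i^\top$. This matrix is $W+\theta u_ju_j^\top$ under $\mathbb P$ and $W$ under $\mathbb P_j$. The history at time $t$ consists of $(\zeta_i)_{i\ne j}$ and the vectors $y_s=(I-\Pi_{s-1})B_jq_s$ for $s\le t$. By symmetry of $B_j$, it determines $B_j\Pi_t$, the replies so far, and the next query.

Call step $t$ *regular* if
$$\|V_j^\top\Pi_t\|\le\alpha,\qquad\|V_j^\top B_j\Pi_{t-1}\|\le4\alpha,\qquad\|B_j\Pi_{t-1}\|\le4 .$$
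This is decided by the history at time $t-1$.

Under $\mathbb P$, apply Lemma 3.2 to the span of all $q_t$ and $Wq_t$. This space does not depend on $j$, and its dimension is at most $2T\le c_1N$. If $\|W\|\le3$, then for all but $N/100$ indices $j$ the three norms above are at most $\alpha$, $(3+4\theta)\alpha$ and $3+4\theta$ at every step. Since $\|W\|\le3$ with probability at least $0.99$,
$$\frac1N\sum_j\mathbb P(\text{some step is irregular for }j)\le0.02. \tag{3.2}$$

*The posterior at a regular step.* Write $\Pi=\Pi_{t-1}$, $\zeta=\zeta_j$ and $u=u_j$. Given $\zeta$ and the history at time $t-1$, the block $(I-\Pi)W(I-\Pi)$ is still a fresh Gaussian block. This follows by induction from rotation invariance, as in [5]. Under $\mathbb P$, the vector $y_t$ is then Gaussian with
$$\text{mean }\ \theta\langle u,q_t\rangle(I-\Pi)u\qquad\text{and covariance }\ \Gamma/m,\quad \Gamma=I-\Pi+q_tq_t^\top .$$
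Under $\mathbb P_j$ it has the same covariance and mean zero.

Let $\Lambda(Y)=\Pi Y+Y\Pi-\Pi Y\Pi$. The likelihood ratios of the first $t-1$ steps multiply to
$$\exp\Big(\tfrac{m\theta}2\langle\Lambda(B_j),uu^\top\rangle-\tfrac{m\theta^2}4\|\Lambda(uu^\top)\|_F^2\Big).$$
So the posterior of $\zeta$ under $\mathbb P$ has density proportional to $\exp(-\Psi)$ on the ball $\|\zeta\|\le2$, where
$$\Psi(\zeta)=\frac p2\|\zeta\|^2-\frac{m\theta}2\zeta^\top E_1\zeta+\frac{m\theta^2}4\Big(2\|\zeta\|^2\,\zeta^\top E_2\zeta-(\zeta^\top E_2\zeta)^2\Big),$$
with $E_1=V_j^\top\Lambda(B_j)V_j$ and $E_2=V_j^\top\Pi V_j$.

Regularity gives $\|E_1\|\le12\alpha^2$ and $\|E_2\|\le\alpha^2$. On the ball, the Hessians of $\|\zeta\|^2\zeta^\top E_2\zeta$ and $(\zeta^\top E_2\zeta)^2$ each have norm at most $48\alpha^2$. Since $m\alpha^2=729p$,
$$\nabla^2\Psi\succeq(p-12m\theta\alpha^2-36m\theta^2\alpha^2)I\succeq\tfrac p2I .$$
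By the Brascamp–Lieb inequality [16], the posterior and all its exponential tilts have covariance at most $(2/p)I$. The posterior is even, and so
$$\mathbb E\exp\langle a,\zeta\rangle\le\exp(\|a\|^2/p)\qquad\text{for all }a. \tag{3.3}$$

*The information in a regular step.* Let $\zeta,\zeta'$ be independent draws from the posterior. Put
$$\xi=\theta\sqrt m\,\langle V_j^\top q_t,\zeta\rangle,\qquad\Sigma=V_j^\top\Gamma^\dagger V_j,\qquad\Theta=\xi\xi'\,\zeta^\top\Sigma\zeta',$$
where $\xi'$ is defined from $\zeta'$. Note that $0\preceq\Sigma\preceq I$. By (3.3), $\xi$ is sub-Gaussian with variance proxy $2\theta^2m\alpha^2/p<10^{-6}$.

Integrating the product of two Gaussian likelihood ratios shows that the $\chi^2$ divergence of the conditional law of $y_t$ under $\mathbb P$ from that under $\mathbb P_j$ equals
$$\mathbb E\exp(\Theta)-1\le\mathbb E\Theta+\mathbb E\big[\Theta^2\exp|\Theta|\big].$$
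The first term is at most $\|\mathbb E\,\xi\zeta\|^2\le(2/p)\,\mathbb E\xi^2\le2/p$. For the second, we have $|\zeta^\top\Sigma\zeta'|\le4$, and (3.3) gives $\mathbb E(\zeta^\top\Sigma\zeta')^4\le C/p^2$. By Cauchy–Schwarz and $8|\xi\xi'|\le4\xi^2+4\xi'^2$,
$$\mathbb E\big[\Theta^2\exp|\Theta|\big]\le\big(\mathbb E(\zeta^\top\Sigma\zeta')^4\big)^{1/2}\,\mathbb E\big[\xi^4\exp(4\xi^2)\big]=O(1/p).$$

*Conclusion.* Stop the history just before its first irregular step. The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By the chain rule and Pinsker's inequality, the stopped histories under $\mathbb P$ and $\mathbb P_j$ are within $O(\sqrt{T/p})$ in total variation. This is at most $0.01$ for small $c_2$.

The stopped history decides the event that all steps are regular and the output is not $j$. Hence
$$\mathbb P_j(\text{output}=j)\le\mathbb P(\text{output}=j)+\mathbb P(\text{some step is irregular for }j)+0.01 .$$
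Averaging over $j$ and using (3.2) gives at most $1/N+0.03\le1/10$. ∎

The last ingredient is the existence of good codes with short parity checks.

**Theorem 3.5 (Gallager [13, Chapter 2]).** *There is $\Delta_0\in(0,1)$ such that, for every sufficiently large $h$ divisible by 6, some binary code of length $h$, defined by $h/2$ parity checks on six bits each, has minimum distance at least $\Delta_0h$.*

After adding at most $h$ checks that each fix one bit, we may assume that the code has exactly $2^{h/2}$ words.

*Proof of Theorem 3.1.* Define the absolute constants
$$\Delta=\frac{\Delta_0}4,\quad\kappa=4+\frac{128}\theta,\quad\beta=9+2\kappa,\quad\tau=\beta+\frac{8\beta^2}\theta,\quad g=\frac{\Delta\theta}{8\tau},\quad\eta=\frac{\rho g^2}{800},\quad\varepsilon_0=\frac{\eta^2}{960}.$$
Choose $C_1\ge C_\eta$ so that $\rho C_1$ is an integer of size at least 1000.

In Steps 1–5, $h$ is a multiple of 6 that exceeds a large absolute constant $h_0$, and $k,r$ are positive integers with $h\le kr\le2h$. We set
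$$b=2r-1,\qquad\gamma=\eta/b,\qquad K=40b/\eta,\qquad N=2^{h/2},\qquad m=C_1N .$$

**Step 1: The code.** Take $k$ disjoint complete graphs on $2r$ vertices each. Their edge set $\mathcal E$ satisfies $h\le|\mathcal E|\le4hr\le8h^2$. Mark $h$ vertices, at most $r$ in each graph. Write each word of Gallager's code as signs on the marked vertices, and put $+1$ on the other vertices. The resulting vertex labeling $w$ defines an edge labeling $z_{aa'}=w_aw_{a'}$. Call these edge labelings $z^1,\dots,z^N$.

Every marked vertex has at least $r$ unmarked neighbors. Hence any two of the $z^j$ differ on at least $\Delta_0hr\ge\Delta|\mathcal E|$ edges.

Choose an unmarked root $o$ in each graph, so that $w_a=z_{oa}$. The $z^j$ are exactly the sign vectors that satisfy $z_{aa'}z_{oa}z_{oa'}=1$, satisfy $z_{oa}=1$ for unmarked $a$, and satisfy the checks of the code on the remaining $z_{oa}$. These are between $h/2$ and $3|\mathcal E|$ parity checks, each on at most six edges.

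**Step 2: The five matrices.** Let $M=\lceil m/|\mathcal E|\rceil$. Since $M$ is exponential in $h$, we may assume that $M\ge3k/\gamma^2$ and $M\ge96\,C_{1/6}|\mathcal E|$, where $C_{1/6}$ is from Lemma 2.4. There are two kinds of coordinates:

- *selector* coordinates $(e,s,\mu)\in\mathcal E\times\{\pm1\}\times[M]$, where $\mu$ indexes copies;
- *test* coordinates $(l,s)\in[m]\times\{\pm1\}$.

Their total number is $d\le6m$. Let $\mathcal T_j=\{(l,(S_j)_{ll}):l\in[m]\}$. The intended solution $x^j\in[-1,1]^d$ equals $sz^j_e$ at $(e,s,\mu)$, equals $0$ on $\mathcal T_j$, and equals $\Delta$ on the other test coordinates.

Let $G$ have one column for each vertex and one row for each pair $(e,s)$. For $e=aa'$, this row has entry $1/\sqrt{2b}$ at $a$, entry $-s/\sqrt{2b}$ at $a'$, and zeros elsewhere. For any vector $y$, the matrix $G^\top\mathrm{diag}(y)G$ is block diagonal with one block per graph, and
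$$(G^\top\mathrm{diag}(y)G)_{aa}=\sum_{e\ni a}\frac{y_{e,+}+y_{e,-}}{2b},\qquad(G^\top\mathrm{diag}(y)G)_{aa'}=-\frac{y_{aa',+}-y_{aa',-}}{2b}. \tag{3.4}$$
In particular $G^\top G=I$. Put $\widetilde G=G\otimes\mathbf 1_M/\sqrt M$ and $P=\widetilde G\widetilde G^\top$. Let $P'$ project onto the selector vectors that do not depend on $s$.

On the test coordinates define
$$R=\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes B-\kappa\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes(I-VV^\top)-\frac{3\theta}8I,$$
where the first factor is indexed by $s$. Its principal submatrix on $\mathcal T_i$ is
$$R_{\mathcal T_i}=B-\kappa(I-V_iV_i^\top)-\tfrac{3\theta}8I. \tag{3.5}$$
With the selector block written first, set
$$\begin{aligned}
H_1&=\big[(\tfrac1b-\gamma)P-(1+\tfrac1\gamma)(I-P)\big]\oplus\tfrac\Delta\tau R,\\
H_2&=(-I)\oplus0,\\
H_3&=\big[\gamma P'+(1+\tfrac1\gamma)(I-P')\big]\oplus I .
\end{aligned}$$

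The matrices $H_4$ and $H_5$ come from Lemma 2.4 with $\mathcal X=\{x^1,\dots,x^N\}$.

- For $H_4$, take one inequality for each parity check and each sign pattern $(s_e)$ on its edges that violates it. The vector $\pi$ is uniform on the coordinates $(e,s_e,\mu)$, and the threshold is $5/6$. Every $x^j$ has $\langle\pi,x^j\rangle\le2/3$. There are between $h/2$ and $96|\mathcal E|$ inequalities, with entries at most $1/M$, so the lemma applies with slack $1/6$.
- For $H_5$, take one inequality for each $i\in[N]$. The vector $\pi_i$ spreads mass $1/2$ uniformly on the coordinates $(e,z^i_e,\mu)$ and mass $1/2$ uniformly on $\mathcal T_i$. The threshold is $1/2+\eta$. We have $\langle\pi_i,x^i\rangle=1/2$, and $\langle\pi_i,x^j\rangle\le(1-2\Delta)/2+\Delta/2$ for $j\ne i$. The entries are at most $1/m$, so the lemma applies with slack $\eta$.

Only $H_1$ depends on $B$, and none of the other data depends on the missing index. From now on, $j$ is the missing index and (3.1) holds. Then $\|R\|\le\beta$, and all $\|H_i\|\le K/4$. Let $A_0$ be the matrix of Proposition 2.1.

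**Step 3: The missing index gives a good fit.** We check (2.1) for $X=\mathrm{diag}(x^j)$.

On the selector block, (3.4) shows that $\widetilde G^\top X\widetilde G$ has one block $(I-ww^\top)/b$ for each graph. Hence $PXP=P/b-L$ with $L\succeq0$ of rank $k$. Also $P'XP'=0$. Lemma 2.3, applied to $(-X,P)$ and to $(X,P')$, gives $H_1-L\preceq X\preceq H_3$ on this block.

On the test block, Lemma 2.3 and (3.1) give $B\preceq\frac\theta4V_jV_j^\top+\kappa(I-V_jV_j^\top)$. By (3.5), $R_{\mathcal T_j}\preceq-\frac\theta8I$. Apply Lemma 2.3 again, to $R$ and the coordinate projector onto $\mathcal T_j$, with parameter $\theta/8$. This gives $\frac\Delta\tau R\preceq X$ on the test block. The remaining inequalities hold by construction.

**Step 4: The selector uses all the rank.** Let $D$ be any diagonal matrix with $\sigma_{k+1}(A_0-D)\le1+\gamma/K$, and let $X=\mathrm{diag}(x)$ be as in Proposition 2.1(2).

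The compression of $X-H_3$ to the range of $P'$ has eigenvalues $(x_{e,+,\mu}+x_{e,-,\mu})/2-\gamma$. By (2.2), at most $k$ of them exceed $\gamma$. Let $\mathcal M$ be the set of copies $\mu$ in which none does, so that $|\mathcal M|\ge M-k$. Let $y_{e,s}$ be the average of $x_{e,s,\mu}$ over $\mu\in\mathcal M$. Then $\bar y_e:=(y_{e,+}+y_{e,-})/2\le2\gamma$.

Compress the selector block to the columns of $G\otimes\mathbf 1_{\mathcal M}/\sqrt{|\mathcal M|}$. The compression of $P$ is $(|\mathcal M|/M)I$. Since $M\ge3k/\gamma^2$, the compression of $H_1$ is at least $(1/b-2\gamma)I$. Hence the selector block of $H_1-X$ has at least as many eigenvalues above $\gamma$ as
$$F=(1/b-3\gamma)I-G^\top\mathrm{diag}(y)G$$
has positive eigenvalues.

By (3.4), $F_{aa}\ge1/b-5\gamma>0$. So each of the $k$ blocks of $F$ has a positive eigenvalue, and this exhausts the budget in (2.2). Applying (2.2) with $\mathcal I=[d]$, and with $\mathcal I$ the set of selector coordinates, gives:

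- each block of $F$ has exactly one positive eigenvalue;
- $X\preceq H_i+\gamma I$ for $i=3,4,5$, and in particular $\mathcal M=[M]$;
- on the test block, $\frac\Delta\tau R\preceq X+\gamma I$ and $-\gamma I\preceq X\preceq(1+\gamma)I$.

**Step 5: The diagonal reveals the missing index.** For an edge $e=aa'$, the principal submatrix of $F$ on $\{a,a'\}$ has positive diagonal but is not positive definite. Therefore
$$|F_{aa'}|\ge\min(F_{aa},F_{a'a'})\ge(1-\bar y_e)/b-5\gamma .$$
By (3.4), this gives $\max_sy_{e,s}=\bar y_e+b|F_{aa'}|\ge1-5\eta$. Let $z_e$ be the maximizing sign. The vector $z$ can be computed from $D$ alone.

If $z$ violated a parity check, the corresponding inequality of $H_4$ would give $1-5\eta\le5/6+\gamma$, which is false. So $z=z^i$ for some $i$. The $i$th inequality of $H_5$ then shows that the average of $x$ over $\mathcal T_i$ is at most $9\eta$.

Let $x'$ be the restriction of $x+\eta\mathbf 1$ to $\mathcal T_i$. Its entries lie in $[0,2]$ and have average at most $10\eta$, so $\|x'\|^2\le20\eta m$. If $i\ne j$, then (3.1), (3.5) and Cauchy–Schwarz give
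$$g\le\tfrac\Delta\tau\,v_i^\top R_{\mathcal T_i}v_i\le v_i^\top\mathrm{diag}(x')v_i\le\|x'\|\,\|v_i\|_4^2\le20\sqrt{\eta/\rho}=g/\sqrt2 .$$
This is impossible, so $z=z^j$.

**Step 6: Parameters and padding.** Now let $n,k,\varepsilon$ be as in the theorem. Put $r_*=\lfloor\sqrt{\varepsilon_0/\varepsilon}\rfloor\ge1$. Let $h$ be the largest integer multiple of 6 with $h\le kr_*$ and $96C_12^{h/2}\le n$. Then
$$N=2^{h/2}\ge\tfrac18\min\{2^{kr_*/2},\ n/(96C_1)\}. \tag{3.6}$$
If $h\le h_0$, then by (3.6) the claimed bound is zero for small $c$. Otherwise, build $A_0$ with rank parameter $k_0=\min(k,h)$ and with $r=\lceil h/k_0\rceil\le r_*$. Its size is at most $48m\le n/2$, and $6\varepsilon\le\gamma/K$.

Append $k-k_0$ blocks $\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$ and a zero block to $A_0$, obtaining a matrix $A'$ of size $n$. Put $A=(A'+4I)/6\in\mathcal A_n$. Each appended $2\times2$ block equals $-2I$ plus a positive semidefinite matrix of rank one. Step 3 and Proposition 2.1(1) therefore give $\mathrm{opt}_k(A)\le1/6$. The shift by $4I$ makes the diagonal part nonnegative.

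If the algorithm succeeds on $A$ with output $D$, then $D'=6D-4I$ satisfies $\sigma_{k+1}(A'-D')\le1+\gamma/K<2$. Each appended $2\times2$ block of $A'-D'$ has a singular value of at least 2. So at most $k_0$ singular values of the $A_0$ block of $A'-D'$ exceed $1+\gamma/K$, and Steps 4 and 5 recover $j$.

A product with $A$ can be formed from two products with $B$, one for the block $A_1$ and one for the sum of the blocks $A_6,A_7,A_8$ in each of its three directions. That makes at most four in all. We run the algorithm in this way, stopping it at its budget. It finds $j$ with probability at least $0.99/6>1/10$. By Theorem 3.4, its cost exceeds $c_2N/4$. Together with (3.6), this proves the theorem. ∎

## 4. Applications

Since $n$ products determine $A$, Theorem 3.1 is tight once its exponential term reaches $n$.

**Corollary 4.1 (Linear complexity).** *Let $n$ be large, $\varepsilon\le\varepsilon_0$, and $\max\{1,C\sqrt\varepsilon\log n\}\le k\le n/4$. Finding, with probability $2/3$, a diagonal plus rank-$k$ approximation with error at most $(1+\varepsilon)\,\mathrm{opt}_k(A)$ takes $\Theta(n)$ products in the worst case. This includes $k=1$ with $\varepsilon=(C\log n)^{-2}$.*

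With $T\gg k$ products, the operator-norm Nyström bound of [2, Theorem 4.1], on which [1, Section 3] relies, has an additive term of order $k/T$ times the trace norm of the residual. For low-rank approximation, Krylov iteration removes this term. For LRPD approximation, no method can improve on it by more than a factor of order $k$ in the range below, even when the diagonal of $A$ is known.

**Corollary 4.2 (A trace-norm term is necessary).** *Let $C\log(2T)\le k\le T$. For every algorithm that uses $T$ products and returns a diagonal plus rank-$k$ matrix, there are $n=O(T)$ and $A\in\mathcal A_n$ such that, with probability at least $5/6$, its error exceeds*
$$\|E\|+c_3\|E\|_*/T .$$
*Here $E$ is any residual that attains $\mathrm{opt}_k(A)$.*

*Proof.* Let $n$ be a sufficiently large constant multiple of $T$, so that the bound of Theorem 3.1 at $\varepsilon_0$ exceeds $T$. Then use $\|E\|_*\le n$. ∎

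At high accuracy, allowing half as much rank again does not remove the difficulty.

**Corollary 4.3 (Extra rank).** *Let $\varepsilon\le\varepsilon_0$ and $1\le k\le n/4$. Suppose that on every $A\in\mathcal A_n$ an algorithm returns, with probability $2/3$, a diagonal matrix plus a matrix of rank at most $3k/2$, with error at most $\mathrm{opt}_k(A)+\varepsilon$. Then it uses at least $\frac1k\lfloor c\min\{\lfloor n/k\rfloor,2^{c/\sqrt\varepsilon}\}\rfloor$ products.*

*Proof.* Given $A'\in\mathcal A_{\lfloor n/k\rfloor}$, let $A$ be the direct sum of $k$ copies of $A'$, padded with $\frac23I$. Then $\mathrm{opt}_k(A)\le\mathrm{opt}_1(A')$, and a product with $A$ costs $k$ products with $A'$.

On success, at most $3k/4$ of the $k$ blocks of $A-D$ have two singular values above $\mathrm{opt}_1(A')+\varepsilon$. A uniformly random block of $D$ thus solves the rank-one problem for $A'$ with probability at least $1/6$. Apply Theorem 3.1. ∎

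## 5. Gradient iterations with branching

For additive error, an exponential in a power of $k/\varepsilon$ is also sufficient. The cost becomes polynomial if the low-rank term is absent, or if its rank may grow by a factor $O(1/\varepsilon)$.

**Theorem 5.1 (Upper bounds for additive error).** *Let $A$ be symmetric with $\|A\|\le1$, and let $0\le k<n$ and $0<\varepsilon<1/2$. With probability $2/3$, one can find a diagonal $D\succeq0$ and a matrix $U$ with $\|A-D-UU^\top\|\le\mathrm{opt}_k(A)+4\varepsilon$ in either of two ways:*

1. *$U$ has $k$ columns, and $\varepsilon^{-O(1+k^2/\varepsilon^2)}\log^2(2n)$ products are used;*
2. *$U$ has $\lfloor2k/\varepsilon\rfloor$ columns, and $((k+1)/\varepsilon)^{O(1)}\log^2(2n)$ products are used.*

The proof needs a solver for the diagonal alone. It is an instance of the method of Arora and Kale [17], and Appendix B gives the details. Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,2]$.

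**Lemma 5.2 (Diagonal step).** *Let $Q$ be symmetric with $\|Q\|\le3$, and let $\varepsilon,\delta\in(0,1/2)$. With $(\varepsilon\delta)^{-O(1)}\log^2(2n)$ products with $Q$, one can compute $D\in\mathcal D$, a symmetric $Y$ with $\|Y\|_*\le1$, and the number $v=\min_{D'\in\mathcal D}\langle Y,Q-D'\rangle$, such that $\|Q-D\|\le v+\varepsilon$ with probability at least $1-\delta$.*

*Proof of Theorem 5.1.* Let $D^*+L^*$ be an optimal fit. Both terms are positive semidefinite, and their sum has norm at most 2. So $D^*\in\mathcal D$, and $L^*$ lies in the convex set $\mathcal L=\{L:0\preceq L\preceq2I,\ \mathrm{tr}\,L\le2k\}$.

Build a tree of depth $\lfloor4k/\varepsilon^2\rfloor$ whose nodes are matrices in $\mathcal L$, with root $0$. At a node $L$, do the following.

1. Apply Lemma 5.2 to $A-L$, obtaining $D$, $Y$ and $v$.
2. Record $D$ plus the rank-$k$ truncation of $L$, with score $v+\varepsilon+\lambda_{k+1}(L)$.
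3. Take a $\sqrt{\varepsilon/2}$-net of the unit sphere in the span of the top $k+1$ eigenvectors of $L$.
4. Let the children be the Frobenius projections of $L+\varepsilon Y'$ onto $\mathcal L$, for $Y'=Y$ and for $Y'=-xx^\top$ with $x$ in the net.

Return the record with the lowest score. Take $1/\delta$ to be three times an upper bound on the number of nodes. Then, with probability $2/3$, every score bounds the error of its record.

If $v>\mathrm{opt}_k(A)+\varepsilon$ at a node, then
$$\langle Y,L^*-L\rangle=\langle Y,A-L-D^*\rangle-\langle Y,A-L^*-D^*\rangle>\varepsilon .$$
If $\lambda_{k+1}(L)>2\varepsilon$, note that the span in step 3 contains a unit vector in the kernel of $L^*$. The nearest net point has $x^\top L^*x\le\varepsilon$, so $\langle-xx^\top,L^*-L\rangle>\varepsilon$.

In either case, one of the updates lowers $\|L-L^*\|_F^2$ by more than $\varepsilon^2$. This quantity is at most $4k$ at the root. Hence some node falls under neither case, and its score is at most $\mathrm{opt}_k(A)+4\varepsilon$. Each node has $\varepsilon^{-O(k+1)}$ children, which proves part 1.

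For part 2, keep only the child $Y'=Y$ and truncate at rank $\lfloor2k/\varepsilon\rfloor$. Since $\mathrm{tr}\,L\le2k$, truncation costs at most $\varepsilon$, and the same argument applies with the score $v+2\varepsilon$. ∎

**Remark 5.3.** Below the range of Corollary 4.1, the exponent for additive error lies between the orders $k/\sqrt\varepsilon$ and $k^2\varepsilon^{-2}\log(1/\varepsilon)$. We do not close this gap. We also do not determine the largest approximation factor for which an exponential lower bound holds.

## Appendix A. Random-matrix estimates

We use two bounds from [18]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $\sigma_{\max}>\sqrt a+\sqrt b+t$ and $\sigma_{\min}<\sqrt a-\sqrt b-t$ has probability at most $\exp(-t^2/2)$. An $m\times m$ GOE matrix has norm above 3 with probability at most $2\exp(-m/4)$.

*Proof of Lemma 3.2.* Let $\Omega$ be an $m\times p$ standard Gaussian matrix, and put $V=\Omega(\Omega^\top\Omega)^{-1/2}$. Choose a constant $s_0\in(0,\rho)$ so small that there are at most $\exp(p/4)$ sets of at most $s_0m$ rows. With positive probability, every such row submatrix of $\Omega$ has norm at most $3\sqrt p$, and $\sigma_{\min}(\Omega)\ge\sqrt m/2$. Fix such an $\Omega$. Then any set of at most $s_0m$ rows of $V$ forms a matrix of norm at most $6\sqrt\rho$.

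Let $S$ be a random diagonal sign matrix and $z$ a fixed unit vector. Following [12], write $z=z'+z''$, where $z'$ contains the entries of modulus above $(s_0m)^{-1/2}$. Then $\|V^\top Sz'\|\le6\sqrt\rho$. The function $\|V^\top Sz''\|$ of the signs is convex and $(s_0m)^{-1/2}$-Lipschitz. Its mean is at most the largest row norm of $V$, hence at most $6\sqrt\rho$. With $c_4=\rho s_0/8$, we get
$$\Pr(\|V^\top Sz\|>13\sqrt\rho)\le\exp(-c_4m). \tag{A.1}$$

Draw $S_1,\dots,S_N$ independently. Applying (A.1) to $S_i$ and each column of $V_j$ shows that part 1 fails with probability at most $N^2p\exp(-c_4m)$.

For part 2, let $t=\lfloor c_1N\rfloor$, and fix $Z\in\mathbb R^{m\times t}$ with $\|Z\|\le1$. For small $c_1$, a $\frac12$-net gives
$$\Pr(\|V_j^\top Z\|>26\sqrt\rho)\le5^t\exp(-c_4m)\le\exp(-c_4m/2).$$
By independence, this event occurs for more than $N/100$ indices with probability at most $2^N\exp(-c_4mN/200)$.

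The operator-norm unit ball of $\mathbb R^{m\times t}$ has a $\sqrt\rho$-net of size at most $(3/\sqrt\rho)^{c_1mN}$. For small $c_1$ and large $m$, a union bound shows that, with probability above $1/2$, no net point has more than $N/100$ such indices. Passing to the nearest net point costs $\sqrt\rho$. This proves part 2, after padding $Z$ with zero columns if needed. ∎

*Proof of Lemma 3.3.* Dropping the conditioning on $\|\zeta_i\|\le2$ changes probabilities by at most $N\exp(-p/2)$, so we treat the $\zeta_i$ as Gaussian. With probability $1-o(1)$ as $m\to\infty$, the following hold for all $i$:
$$\|W\|\le3,\qquad\|V_i^\top WV_i\|\le3\sqrt\rho=0.03\,\theta,\qquad\|u_i\|^2\ge0.9,\qquad\|u_i\|_4\le2p^{-1/4}.$$
The second bound holds because $V_i^\top WV_i$ is $\sqrt\rho$ times a GOE matrix of size $p$. For the last, $\mathbb E\|u_i\|_4^4\le3/p$, and $\|u_i\|_4$ is a $p^{-1/2}$-Lipschitz function of a standard Gaussian vector. So it fails with probability at most $\exp(-\sqrt p/5)$. These bounds give both claims about $v_i$.

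Let $\Xi$ have columns $u_i$ for $i\ne j$. For a fixed unit vector $a$, the vector $\Xi a$ is Gaussian with covariance at most $I/p$. It satisfies $\mathbb E\|\Xi a\|^2=1$, and $\mathbb E\|V_j^\top\Xi a\|^2\le\alpha^2$ by Lemma 3.2. So each of the events $\|\Xi a\|>1.1$ and $\|V_j^\top\Xi a\|>\alpha+0.1$ has probability at most $\exp(-p/200)$.

A $\frac12$-net has at most $5^{p/1000}$ points. Hence $\|\Xi\|\le2.2$ and $\|V_j^\top\Xi\|\le0.21$ with probability $1-o(1)$. It follows that $\|B\|\le4$ and $V_j^\top BV_j\preceq(0.03+0.21^2)\theta I\preceq\frac\theta8I$. ∎

## Appendix B. Derivation of the diagonal step

*Proof of Lemma 5.2.* Write $\widehat Z=Z\oplus(-Z)$. Let $Z_1,\dots,Z_T$ be any symmetric matrices of norm at most 5, and let $0<\lambda\le1/5$. Let $\varrho_t$ be $\exp(\lambda\sum_{s<t}\widehat Z_s)$, normalized to trace one. The matrix multiplicative weights bound [17] states that
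$$\Big\|\frac1T\sum_tZ_t\Big\|\le\frac1T\sum_t\langle\varrho_t,\widehat Z_t\rangle+25\lambda+\frac{\ln(2n)}{\lambda T}.$$
With $\lambda=\varepsilon/200$ and $T=\lceil1600\ln(2n)/\varepsilon^2\rceil$, the last two terms sum to at most $\varepsilon/4$. We take $Z_t=Q-D_t$, where $D_t$ is chosen as follows.

Let $F_t$ be a Taylor polynomial for $\exp(\frac\lambda2\sum_{s<t}\widehat Z_s)$. The exponent has norm $O(\log(2n)/\varepsilon)$. So a degree of that order puts $\varrho_t'=F_t^2/\mathrm{tr}F_t^2$ within $\varepsilon/20$ of $\varrho_t$ in trace norm.

Draw a fresh standard Gaussian $\Omega\in\mathbb R^{2n\times q}$, and form $\widetilde\varrho_t=F_t\Omega\Omega^\top F_t/\|F_t\Omega\|_F^2$. Let $Y_t$ be its upper left block minus its lower right block, so that $\|Y_t\|_*\le1$. Let $D_t\in\mathcal D$ minimize $\langle Y_t,Q-D\rangle$.

The matrix $F_t\Omega\Omega^\top F_t/(q\,\mathrm{tr}F_t^2)$ is an unbiased estimate of $\varrho_t'$. Each diagonal entry has relative standard deviation $\sqrt{2/q}$, and its inner product with $\widehat Q$ has standard deviation at most $3\sqrt{2/q}$. Normalizing it to trace one moves it by at most $\sqrt{2/q}$ in expected trace norm. Hence
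$$\mathbb E\max_{D\in\mathcal D}\big|\langle\widetilde\varrho_t-\varrho_t',\widehat{Q-D}\rangle\big|\le10\sqrt{2/q}.$$

Take $q=\lceil800/(\varepsilon\delta)^2\rceil$. By Markov's inequality, the average of these errors over $t$ is at most $\varepsilon/2$ with probability at least $1-\delta$. In that event, the averages $D$ of the $D_t$ and $Y$ of the $Y_t$ satisfy
$$\|Q-D\|\le\frac1T\sum_t\langle Y_t,Q-D_t\rangle+\varepsilon\le\min_{D'\in\mathcal D}\langle Y,Q-D'\rangle+\varepsilon .$$
Each round, including the computation of $\langle Y_t,Q\rangle$, takes $O(q\log(2n)/\varepsilon)$ products. ∎
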